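# Unitary ensembles with an exactly semicircular density of states, and a 1/N oscillation that cannot be removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalisch and Braak conjectured that the oscillating part of the density of states (DOS) of $N\times N$ random matrices decays as $N^{-2/\beta}$, where $\beta$ is the level repulsion exponent. We examine this for unitary ensembles ($\beta=2$) with arbitrary $N$-dependent weights. We construct a weight whose DOS is exactly the semicircle at finite $N$ and whose normalized correlations are exactly those of the GUE. Deformations of it realize every positive decay exponent. We then prove two lower bounds. For every weight, the deviation of the DOS from a constant, in a Lorentzian average, is at least a constant times the deviation of the normalized kernel from the sine kernel in a fixed window. This bound is sharp in order. If the levels fill one finite band with continuous positive limiting density, then wherever the DOS is uniformly analytic up to $o(1/N)$, the two-level function contains an explicit oscillation of order exactly $1/N$.

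## I. Introduction

A unitary ensemble is a probability distribution proportional to $\det w(H)\,dH$ on Hermitian $N\times N$ matrices. We take $N\ge2$ and allow the weight $w\ge0$ to depend on $N$ in any way, subject to $0<\int(1+x^2)^{N-1}w\,dx<\infty$. With $p_j$ the orthonormal polynomials of $w$, put

$$K(x,y)=\sum_{j<N}p_j(x)p_j(y),\qquad \rho(x)=Nn(x)=K(x,x)w(x),\qquad k(x,y)=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}}. \tag{1}$$

The DOS is $n$, and the $j$-level correlation function is $\rho(x_1)\cdots\rho(x_j)\det k(x_a,x_b)$. We have $|k|\le1$. The normalized two-level function $1-k^2$ vanishes quadratically on the diagonal, so $\beta=2$. We write $\operatorname{sinc}r=\sin(\pi r)/(\pi r)$.

For the GUE, $w=e^{-Nx^2/2}$, Kalisch and Braak [1] found inside the band

$$n(x)=n_0(x)-\frac{(-1)^N\cos NS_0(x)}{\pi N(4-x^2)}+O(N^{-2}),\qquad n_0=\frac{\sqrt{4-x^2}}{2\pi},\quad S_0=2\pi\int_0^xn_0 . \tag{2}$$

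In the orthogonal and symplectic ensembles the oscillation has order $N^{-2}$ and $N^{-1/2}$. This led them to conjecture that an oscillation of order $N^{-\alpha}$ goes with $\beta=2/\alpha$ whenever the local correlations are approximately translation invariant. They also proposed an extension of their calculations to non-Gaussian models.

The relation has been confirmed for Laguerre ensembles [2,3] and for the Gaussian and Laguerre ensembles with even $\beta$ [4]. It also holds for unitary ensembles with polynomial potentials close to the Gaussian one [5]. The Lorentzian ensemble $w=(1+x^2)^{-N}$ has no oscillation [6], but it is the circular ensemble in another variable and has no band edges.

The general idea, that a one-point function carries information on correlations, also appears in the theory of orthogonal polynomials. Lubinsky [7] and Levin and Lubinsky [8] reduce convergence to the sine kernel to the behavior of $K(x,x)$, under hypotheses on the weight or its equilibrium measure. For a fixed measure, Eichinger, Lukić and Woracek [9] give necessary and sufficient conditions on the measure, and Bessonov [10] gives rates in the Szegő class on the circle. Our estimates assume nothing about the weight beyond finite moments. Their hypotheses concern the DOS, and they resolve the order $1/N$ at which the conjecture is posed.

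Section II shows that the conjecture fails for $N$-dependent weights even on a finite band: every $\alpha\in(0,\infty]$ occurs together with the exact GUE kernel $k$. Section III proves what the DOS does control, namely the finite-$N$ inequality (16) for the distance from the sine kernel. Section IV shows that for a single finite band the exponent $\alpha=1$ survives in another form. If the $1/N$ oscillation is removed from the DOS, it is still present in $k$, with the universal amplitude given in (23). Section V summarizes the results and their limits.

## II. The semicircular ensemble

Let $h_j$ be the monic orthogonal polynomials of $e^{-Nx^2/2}$. They obey

$$h_{j+1}=xh_j-\tfrac jNh_{j-1},\qquad h_j'=jh_{j-1}.$$

For $|x|<2$, the ratio $m=h_N/h_{N-1}$ therefore satisfies

$$m'=N(m^2-xm+1)=N|m+g|^2,\qquad g=-\tfrac x2+i\pi n_0(x). \tag{3}$$

Here $g$ is the boundary value of $\int n_0(t)\,dt/(t-z)$, and $|g|=1$.

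We freeze the recursion after $N$ steps. This is the classical Bernstein–Szegő construction [11,12]. Fix $0\le\gamma<1$ and put $\kappa=1-\gamma$. Consider the half-infinite Jacobi matrix with zero diagonal and off-diagonal entries

$$\sqrt{1/N},\ \dots,\ \sqrt{(N-1)/N},\ \sqrt\kappa,\ 1,\ 1,\ \dots$$

Its norm is at most 2, and it differs from the free Jacobi matrix in finitely many entries. Its spectral measure is therefore absolutely continuous, with a density $w_\gamma$ on $[-2,2]$.

The polynomials $p_0,\dots,p_{N-1}$ of $w_\gamma$ are those of the normalized Gaussian weight. Hence $K$ and $k$ are those of the GUE.

By the Schur complement formula, the diagonal resolvent entry at the site of $p_{N-1}$ is $-1/(m+\kappa g)$. Its imaginary part gives

$$p_{N-1}^2w_\gamma=\frac{\kappa n_0}{|m+\kappa g|^2}.$$

The Christoffel–Darboux formula reads $K(x,x)=m'p_{N-1}^2$. With (3) we obtain

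$$w_\gamma\propto\frac{\sqrt{4-x^2}}{h_N^2-\kappa xh_Nh_{N-1}+\kappa^2h_{N-1}^2},\qquad n=n_0\,\frac{\kappa\,|m+g|^2}{|m+\kappa g|^2}. \tag{4}$$

For $\gamma=0$ the last fraction equals one.

For small $\gamma$ we use $|m+g|\ge\pi n_0$ and expand on compact subsets of $(-2,2)$:

$$\frac n{n_0}=1-\gamma\,\frac{m^2-1}{|m+g|^2}+O(\gamma^2)=1-\gamma\,\frac{\psi_N^2-\psi_{N-1}^2}{n_{\rm GUE}}+O(\gamma^2).$$

The $\psi_j$ are the normalized Hermite functions of the GUE. The Plancherel–Rotach formula [11, Theorem 8.22.9] gives

$$\pi\sqrt{4-x^2}\;\psi_j^2=1\pm(-1)^N\cos\big(NS_0\pm\arcsin\tfrac x2\big)+O(1/N),$$

with the upper signs for $j=N$ and the lower signs for $j=N-1$. Subtracting these and using (2) completes the proof of the first result.

**Result 1.** *For every $N$, the weight*

$$w_0=\frac{\sqrt{4-x^2}}{h_N^2-h_{N+1}h_{N-1}}\quad\text{on }[-2,2] \tag{5}$$

*has DOS exactly $n_0$. Every $w_\gamma$ has exactly the normalized kernel $k$ of the $N\times N$ GUE. For $\gamma=N^{-\alpha}$ with any $\alpha>0$,*

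$$n(x)=n_0(x)-\frac{(-1)^N}{\pi N^{\alpha}}\cos NS_0(x)+O\big(N^{-2\alpha}+N^{-\alpha-1}\big), \tag{6}$$

*uniformly on compact subsets of $(-2,2)$.*

All these ensembles have $\beta=2$ and the translation invariant sine-kernel limit. The weight (5) is proportional to the Gaussian weight times $n_0/n_{\rm GUE}$, a factor $1+O(1/N)$ in the interior of the band.

## III. The other unitary ensembles

### A representation of the DOS

We need a form of the Nevanlinna parametrization of the moment problem, written in the notation of de Branges [13]. We include the derivation.

Write $F^*(z)=\overline{F(\bar z)}$ and denote the upper half-plane by $\mathbb C_+$. Put

$$q=xp_{N-1}-a_{N-1}p_{N-2},\qquad a_{N-1}=\int xp_{N-1}p_{N-2}\,w,\qquad E=p_{N-1}-iq.$$

The polynomial $E$ is orthogonal to all polynomials of degree below $N-1$, and

$$K(x,y)=\frac{E^*(x)E(y)-E(x)E^*(y)}{2i(x-y)}.$$

Since $K(z,\bar z)>0$, all zeros of $E$ lie in the open lower half-plane, and $\Theta=E^*/E$ satisfies $|\Theta|<1$ in $\mathbb C_+$. On the real axis write $E=|E|e^{-i\phi}$. Then $\phi'=-\operatorname{Im}(E'/E)>0$ and

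$$K(x,x)=|E|^2\phi',\qquad k(x,y)=\frac{\sin(\phi(x)-\phi(y))}{(x-y)\sqrt{\phi'(x)\phi'(y)}}. \tag{7}$$

For $z\in\mathbb C_+$ define

$$G(z)=\int\frac{\rho(t)\,dt}{z-t},\qquad \lambda(z)=\frac i2\int\frac{E^*w\,dt}{z-t},\qquad \mu(z)=\frac i2\int\frac{Ew\,dt}{z-t}. \tag{8}$$

Using $\int K(x,t)w(t)\,dt=1$, we find

$$u(x):=\lambda E(x)-\mu E^*(x)=1-(z-x)\int\frac{K(x,t)}{z-t}\,w(t)\,dt .$$

Thus $v=u/(z-x)$ is the component of $1/(z-x)$ orthogonal to the polynomials of degree below $N$. Moreover $u(z)=1$ and $u'(z)=G(z)$. The latter holds because $(p_j(z)-p_j(t))/(z-t)$ is orthogonal to $p_j$.

Now integrate the identity

$$(|\lambda|^2-|\mu|^2)K(x,z)=\frac{u^*(x)-u(x)u^*(z)}{2i(x-z)}$$

against $w(x)\,dx$. Since $\int vw=0$, the result is

$$|\lambda|^2-|\mu|^2=\operatorname{Im}z\int|v|^2w>0.$$

Hence $f=\mu/\lambda$ is analytic with $|f|<1$ in $\mathbb C_+$, and

$$\lambda=\frac1{E-fE^*},\qquad G=\frac{E'-fE^{*\prime}}{E-fE^*}=\frac{E'}E-\frac{f\,\Theta'}{1-f\Theta}. \tag{9}$$

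The Schwarz–Pick inequality for $\Theta$, and the boundary values of (9), give

$$\Big|G-\frac{E'}E\Big|\le\frac{|f|}{\operatorname{Im}z}\ \text{ in }\mathbb C_+,\qquad \phi'\,(1-|f|^2)=\pi\rho\,|1-fe^{2i\phi}|^2\ \text{ a.e. on }\mathbb R. \tag{10}$$

We may replace $E$ by $c_1E+c_2E^*$ with $|c_1|^2-|c_2|^2=1$. This preserves $K$ and (7)–(10), and it moves $\Theta$ and $\bar f$ by the same automorphism of the unit disc. We call this a change of normalization.

### The lower bound

Let $d\omega=dt/\pi(1+t^2)$ be harmonic measure at $i$, and put

$$\varepsilon=\int|\rho-1|\,d\omega.$$

Norms in this subsection refer to $\omega$. We assume $\varepsilon\le1/2$ and normalize $E$ so that $f(i)=0$. We shall show that $\phi'=\pi+O(\varepsilon)$ on bounded intervals when $\varepsilon$ is small.

*Step 1: mean square estimates.* Write $G_0=G(i)=c-i\pi r$, where $c$ is real and $r=\int\rho\,d\omega$. Then $|r-1|\le\varepsilon$. The function

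$$\tau=\frac{G-G_0}{G-\overline{G_0}}$$

is bounded by 1 in $\mathbb C_+$ and vanishes at $i$. On the axis $\rho/r=(1-|\tau|^2)/|1-\tau|^2$, that is,

$$2\big(\operatorname{Re}\tau-|\tau|^2\big)=(\rho/r-1)\,|1-\tau|^2 .$$

We integrate this as in Khrushchev's proof of Rakhmanov's theorem [14]. From $\int\tau\,d\omega=0$ and $\|\rho/r-1\|_1\le4\varepsilon$ we get

$$\|\tau\|_2^2\le8\varepsilon,\qquad\|\operatorname{Re}\tau\|_1\le16\varepsilon. \tag{11}$$

Put $A=E'-G_0E$ and $B=E'-\overline{G_0}E$. On the closed upper half-plane $\operatorname{Im}(E'/E)<0$, so $|A|<|B|$ there. Consequently the functions

$$a=A/B,\qquad a_*=A^*/B,\qquad\theta=B^*/B$$

are analytic and bounded by 1 in $\mathbb C_+$. On the axis $|\theta|=1$ and $\bar\theta a=\overline{a_*}$. Multiplying $E'-GE=f(E^{*\prime}-GE^*)$ by $(1-\tau)/B$ gives

$$a-f\theta=\tau\,(1-fa_*). \tag{12}$$

In particular $|\overline{a_*}-f|\le2|\tau|$ on the axis. The functions $\overline{a_*}$ and $f$ are orthogonal, because $\int fa_*\,d\omega=f(i)a_*(i)=0$. Therefore

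$$\|f\|_2\le2\|\tau\|_2 . \tag{13}$$

*Step 2: compactness.* Take any sequence of ensembles with $\varepsilon\to0$. By (11) and (13), $\tau$ and $f$ tend to zero locally uniformly in $\mathbb C_+$.

Choose the phase of $E$ and a constant $C>0$ so that $F=Ce^{-cz}E$ satisfies $F(i)=e^\pi$. By (10), $F'/F\to-i\pi$, so $F\to e^{-i\pi z}$ in $\mathbb C_+$. The location of the zeros of $E$ implies

$$|F(x+iy)|\le|F(x+iy')|\qquad\text{for }|y|\le y'.$$

Vitali's theorem therefore extends the convergence to all of $\mathbb C$. Since $Ce^{-cz}B=F'-i\pi rF$, we conclude that

$$f\to0\ \text{ in }\mathbb C_+,\qquad\Theta\to e^{2\pi iz},\quad\theta\to-e^{2\pi iz}\ \text{ in }\mathbb C,\qquad\phi'\to\pi\ \text{ on }\mathbb R, \tag{14}$$

all locally uniformly. Given $L$, there is thus an $\varepsilon_0(L)>0$ such that $|\theta'|\le C_L$ on $|z|\le L+2$ whenever $\varepsilon\le\varepsilon_0(L)$.

*Step 3: the pointwise estimate.* Let $b(z)=(z-i)/(z+i)$ and $\vartheta=b\theta$. For $z\in\mathbb C_+$ and real $t$, put

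$$\ell_z(t)=\frac{1-\vartheta(z)\overline{\vartheta(t)}}{1-b(z)\overline{b(t)}},\qquad\text{so that}\qquad|\ell_z(t)|=\frac{|\vartheta(t)-\vartheta(z)|}{|t-z|}\,\frac{|t+i|\,|z+i|}2 .$$

By Step 2, $\|\ell_z\|_\infty\le C_L$ for $|z|\le L+1$.

The kernel $1/(1-b(z)\overline{b(t)})$ reproduces bounded analytic functions. It annihilates the conjugates of those that vanish at $i$. Since $a\bar\vartheta=\overline{ba_*}$ and $f\theta\bar\vartheta=f/b$ on the axis, we obtain

$$\int a\,\ell_z\,d\omega=a(z),\qquad\int f\theta\,\ell_z\,d\omega=0,\qquad\int\bar\tau\,\ell_z\,d\omega=0 .$$

Integrating (12) against $\ell_z$ now gives

$$a(z)=\int\big(2\operatorname{Re}\tau-\tau fa_*\big)\,\ell_z\,d\omega,\qquad|a(z)|\le48\,C_L\,\varepsilon, \tag{15}$$

where we used (11) and (13).

By continuity the bound holds on $[-L,L]$. There $\phi'=\pi r\operatorname{Re}\frac{1+a}{1-a}=\pi+O_L(\varepsilon)$, after decreasing $\varepsilon_0(L)$ if necessary. Inserting this in (7) proves the following for $\varepsilon\le\varepsilon_0(L)$. For larger $\varepsilon$ it follows from $|k|\le1$.

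**Result 2.** *For each $L>0$ there is a $c_L>0$ such that, for every $N$ and every weight,*

$$\int\frac{|\rho(t)-1|}{1+t^2}\,dt\ \ge\ c_L\max_{|x|,|y|\le L}\big|k(x,y)-\operatorname{sinc}(x-y)\big|. \tag{16}$$

An affine change of variable applies (16) at any energy and with any unit of spacing. Section IV shows that neither the linear dependence nor the decay $t^{-2}$ can be improved.

### Ensembles with a prescribed DOS

Balian [15] proposed to select the ensemble of maximal entropy with a given level density. This leads to the problem of finding $w$ with $n=\nu$, for a given probability density $\nu$. A solution exists by the argument used for balanced metrics [16], which we recall.

Let $V=(1,x,\dots,x^{N-1})^T$. Among positive definite real matrices $Q$ of determinant one, minimize

$$\Phi(Q)=\int\log\frac{V^TQV}{V^TV}\;\nu\,dx .$$

By compactness of the unit sphere there is an $\eta\in(0,1)$ such that, for every unit vector $e$, the set $\{|e^TV|<\eta|V|\}$ has $\nu$-measure at most $1/(2N)$. The smallest eigenvalue of $Q$ is at least $\|Q\|^{1-N}$. Hence

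$$\Phi(Q)\ge\tfrac12\log\|Q\|+2\log\eta,$$

and a minimizer exists. It satisfies $N\int VV^T\nu\,dx/(V^TQV)=Q^{-1}$. The weight $w=N\nu/(V^TQV)$ thus has $K(x,x)=V^TQV$ and $n=\nu$.

In particular, the exact finite-$N$ DOS of the GOE or the GSE is also the DOS of an ensemble with $\beta=2$.

Suppose that a fixed $\nu$ is positive at $x_0$ and Hölder continuous there with exponent $\sigma\in(0,1)$. In units of the spacing at $x_0$, the left side of (16) is then $O(N^{-\sigma})$. So $k$ is the sine kernel up to $O(N^{-\sigma})$, whatever $\nu$ does elsewhere.

## IV. The 1/N correction in a finite band

Consider a sequence of weights with all moments finite, and a point $x_0\in(-2,2)$. We make three assumptions on the DOS $n_N$.

- **(A)** For each $\eta>0$, the expected number of levels outside $[-2-\eta,2+\eta]$ tends to zero.
- **(B)** $n_N$ converges locally uniformly on $(-2,2)$ to a continuous positive function $n_\infty$.
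- **(C)** For large $N$, $|n_N-\nu_N|\le\delta/N$ on a closed interval $J$ centered at $x_0$. The functions $\nu_N$ are real on $J$, and analytic and uniformly bounded in a fixed complex neighborhood of $J$.

Thus $\nu_N$ is the non-oscillating part of the DOS, and $\delta/N$ bounds the oscillating part. We put $\Lambda=Nn_\infty(x_0)$ and unfold by $s=N\int_{x_0}^x\nu_N$. The kernel $k$, as a function of the unfolded variables, is denoted by $\hat k_N(s,t)$.

Our aim is the expansion (23). If its phase is chosen to minimize the remainder, it suffices to prove it along a subsequence of any given subsequence.

### The macroscopic limit

We first show that the limiting pair $(\Theta,f)$ is reflectionless on the band, and that this determines it. The strategy is modeled on Remling's work on Jacobi matrices [17].

Normalize by $\Theta_N(i)=0$. Then $E(-i)=0$, so $\phi'\ge1/(1+x^2)$, and (7) gives

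$$|E|^2w\le(1+x^2)\rho. \tag{17}$$

Pass to a subsequence along which $\Theta_N\to\Theta$ and $f_N\to f$ in $\mathbb C_+$.

Rescale about any $x\in(-2,2)$ with the unit $1/(Nn_\infty(x))$. By (B) we have $\varepsilon\to0$, since levels at a macroscopic distance contribute only $O(1/N)$. The quantity $|\bar f_N-\Theta_N|/|1-f_N\Theta_N|$ does not depend on the normalization. Hence (14) gives, for every $y>0$,

$$\limsup_N\big|\bar f_N-\Theta_N\big|(x+iy/N)\le2e^{-2\pi y\,n_\infty(x)} .$$

Apply the Poisson formula to the bounded harmonic function $\bar f_N-\Theta_N$ above the line $\operatorname{Im}z=y/N$. Let $N\to\infty$ and then $y\to\infty$. It follows that $|\bar f-\Theta|$ is at most twice the harmonic measure of $\mathbb R\setminus[-2,2]$.

Schwarz reflection, applied to $f+\Theta$ and $i(f-\Theta)$, continues $f$ and $\Theta$ across $(-2,2)$, with $f=\Theta^*$. Since $|f|\le1$ and $f(-i)=0$, we have $|f|<1$ on $(-2,2)$.

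We now make one fixed change of normalization so that $f(x_0)=\Theta(x_0)=0$. This costs only a constant factor in (17).

For $|\zeta|=1$, the polynomial $P=E+\bar\zeta E^*$ is a constant multiple of a real polynomial. It is orthogonal to all polynomials of degree below $N-1$. By (8) and (9),

$$M_N:=\frac{(1+\bar\zeta\Theta_N)(1+\zeta f_N)}{1-f_N\Theta_N}=\frac i2P(z)\int\frac{P^*w\,dt}{z-t}=ic_N+\frac i2\int\frac{|P|^2w\,dt}{z-t},$$

with a real constant $c_N$. The measures $|P|^2w\,dt/(1+t^2)$ have the bounded mass $2\operatorname{Re}M_N(i)$. By (17) and (A) they concentrate on $[-2,2]$.

The limit $M$ is therefore analytic and purely imaginary on the axis outside $[-2,2]$. It is bounded at infinity and is $O(1+1/\operatorname{Im}z)$ in $\mathbb C_+$. On $(-2,2)$ it equals $|1+\zeta f|^2/(1-|f|^2)$, which is real.

So $\sqrt{4-z^2}\,M$ extends by reflection to $\mathbb C\setminus\{\pm2\}$. Near $\pm2$ it is $O(|z\mp2|^{1/2}/|\operatorname{Im}z|)$. The mean value inequality for the square root of its modulus, on discs of radius $|z\mp2|/2$, improves this to $O(|z\mp2|^{-1/2})$. The singularities are thus removable, and the function is a polynomial of degree at most one.

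Varying $\zeta$, we find a constant $\xi$ and a polynomial $\Pi$ of degree at most one such that

$$\frac f{1-f\Theta}=\frac{\xi(z-x_0)}{\sqrt{4-z^2}},\qquad\frac\Theta{1-f\Theta}=\frac{\bar\xi(z-x_0)}{\sqrt{4-z^2}},\qquad\frac{1+f\Theta}{1-f\Theta}=\frac{\Pi(z)}{\sqrt{4-z^2}} .$$

These identities imply

$$\Pi^2=4-z^2+4|\xi|^2(z-x_0)^2.$$

The discriminant of the right side must vanish, which gives $|\xi|^2=1/(4-x_0^2)$. Therefore

$$|f'(x_0)|=\frac1{4-x_0^2}, \tag{18}$$

whatever the density $n_\infty$ is.

### The vicinity of $x_0$

Next we carry (18) down to the scale of the level spacing. Let $z_0=x_0+i/\Lambda$, and let $\omega_0$ be harmonic measure at $z_0$. Split $G=G^0+G^1$, where

$$G^1(z)=\int_J\frac{\rho-N\nu_N}{z-t}\,dt+\text{a real constant},\qquad\operatorname{Re}G^1(z_0)=0 .$$

Since $|\operatorname{Im}G^1|\le\pi\delta$, we have $\|G^1\|_{L^2(\omega_0)}\le\sqrt2\,\pi\delta$.

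Deforming $J$ into the lower half-plane continues $G^0$ analytically near $x_0$, with derivative $O(N)$. On the axis $\operatorname{Im}G^0=-\pi N\nu_N$. Hence, for large $N$, $\operatorname{Im}G^0\le-\Lambda$ on a small fixed disc $D$ about $x_0$.

On the closed lower half of $D$ define

$$f^0=\frac{E'-G^0E}{E^{*\prime}-G^0E^*}.$$

We claim that the denominator does not vanish there and that $|f^0|<1$. Otherwise some polynomial $P=E^*-\chi E$ with $|\chi|\le1$ would satisfy $P'=G^0P$ at a point of this half-disc. Such a $P$ has no zeros below the axis, and its real zeros are simple because $K(x,x)>0$. So at that point $P\ne0$ and $\operatorname{Im}(P'/P)\ge0$. This contradicts $\operatorname{Im}G^0<0$.

On the real diameter of $D$, (9) shows that $f_N$ and $f^0$ are the images of $G$ and $G^0$ under the same Möbius map from the lower half-plane onto the unit disc. Consequently

$$|f_N-f^0|\le2\left|\frac{G-G^0}{G-\overline{G^0}}\right|\le\frac{2|G^1|}\Lambda .$$

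We remove this jump by the Cauchy integral

$$Y(z)=\frac{z-\bar z_0}{2\pi i}\int_{D\cap\mathbb R}\frac{f_N(t)-f^0(t)}{(t-\bar z_0)(t-z)}\,dt .$$

The Cauchy projections are contractions on $L^2(dt)$, and $d\omega_0=dt/(\pi\Lambda|t-\bar z_0|^2)$. With $Y_+$ the boundary value from above, this gives

$$\|Y_+\|_{L^2(\omega_0)}\le C\delta/\Lambda,\qquad\|Y\|_{L^2(D)}=O(N^{-1/2}). \tag{19}$$

Let $Z_N$ equal $f_N-Y$ in the upper half of $D$ and $f^0-Y$ in the lower half. Its two $L^2$ boundary values agree, so $Z_N$ is analytic in $D$. It is bounded in $L^2(D)$ and tends to $f$ in the upper half. Hence $Z_N\to f$ locally uniformly in $D$, together with all derivatives.

In particular $Z_N(x_0)\to0$. We remove this constant by a change of normalization that tends to the identity. Taylor's formula for $Z_N$, together with (18) and (19), then gives in the unfolded variable

$$f_N=\sigma_Ns+e_N(s),\qquad|\sigma_N|=\frac1{\Lambda(4-x_0^2)},\qquad\|e_N\|_{L^2(-L,L)}\le\frac{C_L\delta+o(1)}\Lambda . \tag{20}$$

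### The kernel

From now on primes denote derivatives with respect to $s$. By (19), $f_N(z_0)\to0$. Up to a rotation, our normalization therefore approaches the one used in (14), and $\phi'\to\pi$ uniformly on $[-L,L]$.

The unfolded density is $n_N/\nu_N=1+O(\delta/\Lambda)$. Write $\phi=\phi(0)+\pi(s+u(s))$. The boundary relation in (10) becomes

$$u'=-2\operatorname{Re}\big(f_Ne^{2i\phi}\big)+O\big(\delta/\Lambda+|f_N|^2\big).$$

By (20) this first gives $\|u'\|_{L^2(-L,L)}=O(1/N)$, hence $u=O(1/N)$. Substituting back, we get

$$u'=-2\operatorname{Re}\big(\tilde\sigma_N\,s\,e^{2\pi is}\big)+\text{error},\qquad\tilde\sigma_N=\sigma_Ne^{2i\phi(0)}, \tag{21}$$

where the error has $L^1(-L,L)$ norm at most $(C_L\delta+o(1))/\Lambda$.

Formula (7) remains valid in the unfolded variables up to a factor $1+O(N^{-2})$. Expanding it, with $r=s-t$, we find

$$\hat k_N-\operatorname{sinc}r=\cos(\pi r)\,\frac{u(s)-u(t)}r-\operatorname{sinc}(r)\,\frac{u'(s)+u'(t)}2+O(N^{-2}) \tag{22}$$

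in $L^1([-L,L]^2)$. Here we used that, for $p=1,2$, the $L^p$ norm of the difference quotient on the square is at most $C_L\|u'\|_p$. The same bound controls the contribution of the error in (21).

Up to a constant, the main part of $u$ is the real part of $(i\tilde\sigma_N/\pi)\,se^{2\pi is}$ plus a multiple of $e^{2\pi is}$. Direct substitution shows that the linear expression in (22) vanishes for $u=e^{2\pi is}$. For $u=se^{2\pi is}$ it equals

$$e^{i\pi(s+t)}(1-\operatorname{sinc}2r).$$

This proves the last result.

**Result 3.** *For weights with finite moments satisfying (A)–(C), and each $L>0$, there are real phases $\varphi_N$ such that*

$$\hat k_N(s,t)=\operatorname{sinc}(s-t)+\frac{\cos\big(\pi(s+t)+\varphi_N\big)}{\pi N\,n_\infty(x_0)\,(4-x_0^2)}\Big(1-\operatorname{sinc}\big(2(s-t)\big)\Big)+\mathcal R_N(s,t), \tag{23}$$

*where*

$$\limsup_{N\to\infty}N\iint_{[-L,L]^2}|\mathcal R_N|\le\frac{C_L\,\delta}{n_\infty(x_0)}$$

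*and $C_L$ depends only on $L$. If $n_N-\nu_N=o(1/N)$ uniformly on $J$, the remainder is $o(1/N)$ in $L^1([-L,L]^2)$.*

### Consequences

Let $X_N=1-\hat k_N^2$ be the normalized two-level function. We measure its failure to be translation invariant by

$$T_N=\iint_{[0,1]^2}\big|X_N(s+\tfrac12,t+\tfrac12)-X_N(s,t)\big|\,ds\,dt .$$

The shift reverses the sign of the cosine in (23). The integral of

$$\big|\operatorname{sinc}(r)\,(1-\operatorname{sinc}2r)\cos(\pi(s+t)+\varphi)\big|$$

over the unit square is bounded below uniformly in $\varphi$. Under the hypotheses of Result 3 we therefore have

$$\delta+n_\infty(x_0)\,\liminf_{N\to\infty}NT_N\ \ge\ \frac c{4-x_0^2}, \tag{24}$$

with an absolute constant $c>0$. **No choice of weights satisfying (A)–(C) makes the oscillations of the DOS and of the two-level function both $o(1/N)$.** Assumption (A) cannot be dropped, since the Lorentzian ensemble has $\delta=T_N=0$.

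Result 3 applies with $\delta=0$ to the ensembles of Section III with a fixed prescribed DOS $\nu$. It suffices that $\nu$ vanish outside $[-2,2]$, be continuous and positive inside, and be analytic near $x_0$. The leading finite-size correction of $\hat k_N$ then depends on $\nu$ only through $\nu(x_0)$ and a phase.

Finally, take the ensemble (5) at $x_0=0$, in units of the level spacing. By (23), the maximum on the right of (16) is at least a constant times $1/N$. On the other hand,

$$|\rho(t)-1|\le\min(1,Ct^2/N^2),$$

so the left side is $O(1/N)$. It would be $o(1/N)$ if $1/(1+t^2)$ were replaced by any bounded function that is $o(t^{-2})$. This proves the sharpness stated after Result 2.

## V. Conclusions

For unitary ensembles with $N$-dependent weights, the decay exponent of the DOS oscillation does not determine the level repulsion. Every positive exponent, and the complete absence of oscillations, is compatible with the exact normalized correlations of the GUE on the band $[-2,2]$. The DOS nevertheless controls the distance of the correlations from the sine kernel, linearly and at finite $N$, through (16).

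For a single band with continuous positive limiting density, the exponent $\alpha=1$ of [1] survives as the lower bound (24). When $n_\infty=n_0$, the amplitude in (23) is exactly the relative amplitude of the oscillation in (2). Apart from the local level spacing, it is fixed by the band edges alone.

Our examples vary on the scale of the level spacing, so they do not contradict the known results for fixed analytic potentials. We have not treated $\beta=1,4$, several bands, or the band center of classes C and D.
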